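\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ib}{\bar I_4}

\title{The $\sqrt N$ transition in the inverse participation ratio of Gaussian banded matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $I_4$ be the total inverse participation ratio of an $N\times N$ real symmetric Gaussian matrix with bandwidth $b$ and GOE variances inside the band. We prove that $\E I_4\ge(1-o(1))(3+6N/b^2)$ whenever $b\to\infty$ and $b/N\to0$. The bound comes from an exact asymptotic formula, valid away from the spectral edges once entries far above their local average are clipped. For block banded matrices with a fixed number of block diagonals no clipping is needed. There we obtain the Fyodorov--Mirlin formula for the mean inverse participation ratio in the bulk, in the localised, critical and delocalised regimes at once. The proof rests on a sum rule for eigenvectors that holds exactly at every size and bandwidth.
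\end{abstract}

\section{Introduction}

Olver and Swan \cite{OS} asked whether the localisation transition of banded matrices at $b\asymp\sqrt N$ can be seen in statistics of the whole spectrum. They found a critical point on this scale in the fourth moment of the level density, although that moment has the same limit on both sides. They also examined the \emph{total inverse participation ratio}
\[
I_4(Q)=\sum_{j=1}^N I_4(\psi^{(j)}),\qquad I_4(\psi)=\sum_x\psi_x^4,
\]
where $Q$ is the matrix of unit eigenvectors $\psi^{(j)}$. Their heuristics and numerics support the following.

\begin{conjecture}
$I_4(Q)$ is of order $N/b^2$ when $b\ll\sqrt N$, and of order one when $b\gg\sqrt N$.
\end{conjecture}

A finer prediction is due to Fyodorov and Mirlin \cite{FM}. By a non-rigorous $\sigma$-model calculation, they found that at a given energy the mean of $NI_4(\psi)$ is an \emph{affine} function of $N/b^2$ throughout the crossover. We trace this law to an identity for finite matrices in the following ensemble.

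\begin{definition}
Let $m,r\ge1$ and $N=nm$. The site $x$ belongs to the block $[x]=\lceil x/m\rceil$, and $x\sim y$ means $|[x]-[y]|\le r$. A \emph{Gaussian banded matrix} is a real symmetric $N\times N$ matrix $H$ whose upper triangular entries are independent centred Gaussians, with variance $1+\delta_{xy}$ if $x\sim y$ and $0$ otherwise. We put
\[
b=(r+1)m,\qquad D=b(b-m),\qquad d=(2r+1)m+1,
\]
call $b$ the bandwidth, and write the eigenvalues as $\lambda_j=\sqrt d\,E_j$.
\end{definition}

For $m=1$ the band is $|x-y|<b$ and $D\sim b^2$. This is the Gaussian ensemble of \cite{OS}, except that the diagonal has variance $2$ instead of $1$; our identity needs this choice. For $r=1$ the matrix is block tridiagonal. All limits below are along an arbitrary sequence with
\[
b\to\infty,\qquad N/b\to\infty .
\]
No relation between $N$ and $b^2$ is assumed.

\begin{theorem}\label{T1}
If $m=1$, or if $r$ is fixed, then
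\[
\E I_4(Q)\ge(1-o(1))\left(3+\frac{6N}{D}\right).
\]
\end{theorem}

This follows from an asymptotic equality. Divide $\Z$ into \emph{cells} $\Delta_i=(ib,(i+1)b]$ and extend $\psi$ by zero. Put $M_i=\sum_{x\in\Delta_i}\psi_x^2$, and define the \emph{envelope} by $\mu_x=M_i/b$ for $x\in\Delta_i$. The inverse participation ratio of the envelope, and that of $\psi$ clipped at a level $A\ge1$, are
\[
\Ib(\psi)=\sum_{x\in\Z}\mu_x^2=\frac1b\sum_iM_i^2,\qquad
I_4^A(\psi)=\sum_x\min(\psi_x^2,A\mu_x)^2 .
\]
Let $\nu_A=\E\min(G^2,A)^2$ with $G$ standard Gaussian, so that $\nu_A\uparrow3$ as $A\to\infty$.

\begin{theorem}\label{T2}
Let $f\ge0$ be continuous with compact support in $(-2,2)$, and set
\[
\Gamma(f)=\int f(E)\left(1+\frac{4}{4-E^2}\,\frac ND\right)\rho_{\rm sc}(E)\,dE,
\qquad \rho_{\rm sc}(E)=\frac{\sqrt{4-E^2}}{2\pi}.
\]
The following hold up to errors $o(1+N/D)$.
\begin{enumerate}
\item[(a)] For arbitrary $m$ and $r$, $\ \E\sum_jf(E_j)\Ib(\psi^{(j)})=\Gamma(f)$.
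\item[(b)] For $m=1$ and fixed $A$, $\ \E\sum_jf(E_j)I_4^A(\psi^{(j)})=\nu_A\Gamma(f)$.
\item[(c)] For fixed $r$, $\ \E\sum_jf(E_j)I_4(\psi^{(j)})=3\Gamma(f)$.
\end{enumerate}
\end{theorem}

Part (c) is the Fyodorov--Mirlin formula. If $b$ divides $N$, then $\Ib-1/N=\sum_{x=1}^N(\mu_x-1/N)^2$. Part (a) then says that bulk envelopes are asymptotically flat in mean square if and only if $b^2/N\to\infty$. In that regime the error term may hide the term $N/D$, but we can still limit how flat the eigenvectors become.

\begin{theorem}\label{T3}
There is an absolute constant $c>0$ such that, if $b$ divides $N$, then eventually
\[
\E\sum_j\Ib(\psi^{(j)})\ge1+c\left(\frac N{b^2}+\frac bN\right)\ge1+cN^{-1/3}.
\]
If moreover $r$ is fixed, then eventually $\E I_4(Q)\ge3+c(N/b^2+b/N)$.
\end{theorem}

We do not prove a matching upper bound for the whole of $I_4(Q)$. That would require control of eigenvectors at the spectral edges and, for $m=1$, of entries exceeding the envelope by an unbounded factor.

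The sum rule is derived in Section~\ref{S4}. Theorems \ref{T1} and \ref{T2} are proved in Section~\ref{S5}, and Theorem~\ref{T3} in Section~\ref{S6}.

\section{Previous Results}

\subsection{Away from the transition}
The parameter $b^2/N$ emerged from the numerical work of Casati, Molinari and Izrailev \cite{CMI}. For $b\ge N^{1/2+\varepsilon}$, bulk delocalisation was proved by Yau and Yin \cite{YY} and, for general stochastic variance profiles, by Erd\H{o}s and Riabov \cite{ER}. These results determine $I_4(\psi)$ up to a factor $N^{o(1)}$. Following Schenker \cite{Sch} and \cite{PSSS,CS,CPSS}, Drogin \cite{Dro} proved localisation on the scale $b^2$, with a prefactor polynomial in $b$, for block tridiagonal matrices. He lists the proper band $m=1$ as open. Fan and Zou \cite{FZ} proved Poisson statistics for a Gaussian block model when $b^2\log N\ll N$.

\subsection{The critical window}
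The closest rigorous work is that of Ghosal and Remy \cite{GR} on a complex block model on a ring. They prove quantum unique ergodicity whenever $b^2/N\to\infty$. For $b^2\asymp N$ they construct a joint limit of the eigenvalues and mass profiles, and show that the profiles are not flat. Their profiles converge weakly, which does not control $\ell^4$ norms. Theorem~\ref{T2} evaluates the departure from flatness in closed form, for real matrices with open ends and every behaviour of $N/b^2$.

\subsection{Related methods}
Our deformation of $H$ is a local piece of a Toda flow \cite{DNT}. Low rank deformations were used by Drogin \cite{Dro} in a Mermin--Wagner argument going back to \cite{CPSS}. There they give inequalities, while ours gives an identity. The appendix adapts the non-backtracking factorisation used for regular graphs \cite{An}, and uses the linearisation trick of \cite{HT}. Lemma~\ref{Lflat} follows Milman's proof of Dvoretzky's theorem (see \cite{Le}). The principle that all approximate eigenvectors look Gaussian is due, for regular graphs, to Backhausz and Szegedy \cite{BS}.

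\section{Matrix Model}

Inner products are written $(\cdot,\cdot)$, and functions on $\Z$ act as diagonal matrices. For a function $g$ of $H$ and an eigenpair, put
\[
\av g=\E\sum_jf(E_j)\,g(H,\lambda_j,\psi^{(j)}).
\]
The semi-circle law \cite{MPK} gives $\av1=N\int f\rho_{\rm sc}+o(N)$ for bounded continuous $f$. Its proof by moments applies to every $m$, since the variances sum to $d$ in each row at distance more than $b$ from the ends.

Extend $H/\sqrt d$ to a matrix $h$ indexed by $\Z$, using further independent entries with the same pattern. Its variance matrix $S_{xy}=(1+\delta_{xy})1_{x\sim y}/d$ is symmetric and stochastic. We write $h_\Lambda$ for the restriction of $h$ to an interval $\Lambda$. \emph{With high probability} means with probability at least $1-e^{-cb}$ for large $b$. Constants $c,C$ may depend on parameters held fixed, but not on $b$ or $N$. We use two known results.

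\begin{proposition}[{\cite[Theorem 2.1, Lemma 2.5]{BBH}}]\label{PB}
Let $X=A_0+\sum g_iA_i$, with $A_i$ self-adjoint $k\times k$ matrices and $g_i$ independent standard Gaussians. Let $X_{\rm free}=A_0\otimes1+\sum A_i\otimes s_i$, with $s_i$ a free semicircular family. Put $\sigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within $C(\sqrt{v\sigma}(\log k)^{3/4}+vt)$ of the spectrum of $X_{\rm free}$. Also $\|X_{\rm free}\|\le\|A_0\|+2\sigma$.
\end{proposition}

In our applications $k\le b^2$, $\sigma=O(1)$ and $v=O(b^{-1/2})$, so the distance is below any fixed positive number with high probability. In particular, if $|\Lambda|\le b^2$, then $\|h_\Lambda\|\le3$ with high probability and $\E\|h_\Lambda\|^4\le C$.

\begin{proposition}[{special case of \cite[Theorem 3]{PSSS}}]\label{PW}
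Let $m=1$ and let $\Lambda$ be a finite union of consecutive cells. The probability that $h_\Lambda$ has at least $k$ eigenvalues in an interval $I$ is at most $(C|\Lambda||I|)^k/k!$, with $C$ absolute.
\end{proposition}

Here one conditions on the entries joining different cells. The remaining blocks of $\sqrt2\,h_\Lambda$ are independent GOE matrices, as required in \cite{PSSS}.

\section{An exact sum rule}\label{S4}

Let $P_a$ be the projection onto the first $a$ blocks, and $\bar P_a=(P_{a-1}+P_a)/2$. For an eigenpair $(\lambda,\psi)$ define
\[
F_a=(\psi,P_a\psi),\quad \bar F_a=(\psi,\bar P_a\psi),\quad p_a=F_a-F_{a-1},\quad
q_a=(P_a\psi,H(H-\lambda)P_a\psi).
\]
Then $q_0=q_n=0$. The quantity $q_a$ is local: since $(H-\lambda)\psi=0$,
\begin{equation}\label{qloc}
q_a=-(\alpha_a\psi,(H^2-\lambda H)\gamma_a\psi),
\end{equation}
where $\alpha_a$ and $\gamma_a$ are the indicators of the blocks in $(a-2r,a]$ and $(a,a+2r]$. Finally, let
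\[
\beta_a=m\min(r,n-a)-m\min(r,a-1).
\]
This compares the numbers of neighbours to the right and left of block $a$. It vanishes for $r<a\le n-r$.

\begin{lemma}\label{Lward}
For $1\le a\le n$ put
\[
\xi_a=(H-\lambda)\bar P_a\psi,\qquad \psi_{[a]}=(P_a-P_{a-1})\psi,\qquad
X_a=\psi_{[a]}\xi_a^\top+\xi_a\psi_{[a]}^\top .
\]
Then $X_a$ is supported in the band, and the derivative $\partial_a$ in the direction $X_a$ satisfies
\begin{equation}\label{flow}
\partial_a\lambda=0,\qquad\partial_a\psi=-p_a(\bar P_a-\bar F_a)\psi .
\end{equation}
For every bounded measurable $f$, and every polynomial $g(H,\lambda,\psi)$ that is even in $\psi$,
\begin{equation}\label{ward}
\av{g\,(q_a-q_{a-1}-\beta_ap_a)}=2\av{\partial_ag}.
\end{equation}
\end{lemma}

\begin{proof}
The discriminant of $H$ is a non-zero polynomial in its entries, so the spectrum is almost surely simple. Let $R$ be the inverse of $H-\lambda$ on $\psi^\perp$, with $R\psi=0$. The derivatives of $\lambda$ and $\psi$ in a direction $Y$ are $(\psi,Y\psi)$ and $-RY\psi$.

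Write $\xi=\xi_a=J\psi$, where $J=H\bar P_a-\bar P_aH$ is antisymmetric. Row $y$ of $J$ vanishes when $|[y]-a|>r$, so $X_a$ lies in the band. As $(\xi,\psi)=0$, we have $X_a\psi=p_a\xi$, which gives \eqref{flow}.

Let $\partial_{xy}$ be the derivative along $e_xe_y^\top+e_ye_x^\top$. The divergence of $X_a$, as a vector field on banded matrices, is
\[
\dv X_a=\sum_{[x]=a}\ \sum_{y\sim x}\partial_{xy}\big(\psi_x(J\psi)_y\big),
\qquad \partial_{xy}\psi=-R(e_x\psi_y+e_y\psi_x).
\]
For fixed $x$, the product rule gives three sums:
\begin{align*}
\sum_{y\sim x}\xi_y\,\partial_{xy}\psi_x&=-\psi_x(R\xi)_x,\\
\psi_x\sum_{y\sim x}(J\partial_{xy}\psi)_y&=-\psi_x(\psi,JRe_x)-\psi_x^2\tr(JR)=\psi_x(R\xi)_x,\\
\psi_x\sum_{y\sim x}((\partial_{xy}J)\psi)_y&=\psi_x^2\sum_{y\sim x}\big(\tfrac12-(\bar P_a)_{yy}\big)=\tfrac12\beta_a\psi_x^2 .
\end{align*}
The first two sums extend to all $y$ because the other rows of $J$ vanish, and $\tr(JR)=0$ because $R$ is symmetric. The terms containing $R$ cancel, so $\dv X_a=\beta_ap_a/2$. Since $H(H-\lambda)$ is symmetric,
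\[
\tfrac12\tr(HX_a)=(\psi_{[a]},H(H-\lambda)\bar P_a\psi)=\tfrac12(q_a-q_{a-1}).
\]
The density of $H$ is proportional to $e^{-\tr H^2/4}$. Hence \eqref{ward} for $f=1$ is the integration by parts formula $\E\frac12\tr(HX)=\E\dv X$, where $X$ is the sum of $gX_a$ over all eigenpairs.

We must justify this formula near multiple eigenvalues. The projection $\psi\psi^\top$ is rational in $(H,\lambda)$, and $X$ is symmetric in the eigenvalues. So the entries of $X$ are rational in $H$, and they are polynomially bounded. On almost every line parallel to a coordinate axis, an entry is therefore a rational function of bounded degree with no real pole. It has boundedly many intervals of monotonicity, so its variation on a unit interval is at most a constant times its supremum there. The partial derivatives are thus integrable against the Gaussian measure, and we may integrate by parts line by line.

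Replacing $g$ by $\lambda^kg$ gives \eqref{ward} for polynomial $f$, because $\partial_a\lambda=0$. The difference of the two sides is the integral of $f$ against a signed measure with finite exponential moments. All its moments vanish, so it is zero.
\end{proof}

\begin{remark}
For $m=1$ one has $\sum_aX_a=\Omega H-H\Omega$, with $\Omega_{xy}=\frac12\operatorname{sgn}(x-y)\psi_x\psi_y$. This is the Toda vector field attached to the projection $\psi\psi^\top$.
\end{remark}

From \eqref{flow} we obtain
\begin{equation}\label{dF}
-\partial_aF_u=\begin{cases}2p_a\bar F_a(1-F_u),&a\le u,\\ 2p_aF_u(1-\bar F_a),&a>u,\end{cases}
\qquad
-\partial_a\bar F_a=2p_a\Big(\bar F_a(1-\bar F_a)-\frac{p_a}4\Big).
\end{equation}

\begin{proposition}[Sum rule]\label{Psum}
For all $m,r,n$ and all bounded measurable $f$,
\begin{equation}\label{sum}
\av{\sum_ap_a\frac{q_{a-1}+q_a}2}
=\av{\frac23-\sum_ap_a^2+\frac13\sum_ap_a^3-\sum_a\beta_ap_a\bar F_a}.
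\end{equation}
\end{proposition}

\begin{proof}
Take $g=\bar F_a$ in \eqref{ward} and sum over $a$. Summation by parts gives
$\sum\bar F_a(q_a-q_{a-1})=-\frac12\sum p_a(q_{a-1}+q_a)$. The midpoint rule for $\int_0^1F(1-F)\,dF$ gives $\sum p_a\bar F_a(1-\bar F_a)=\frac16+\frac1{12}\sum p_a^3$. Now use \eqref{dF}.
\end{proof}

We shall see that $q_a$ is close to a multiple of the envelope, so the left side of \eqref{sum} measures $\Ib$. The constant $\frac23$ produces the term $N/D$ in $\Gamma(f)$, and the boundary sum produces the term $1$. This is why the law is affine.

\section{Critical behaviour of the inverse participation ratio}\label{S5}

In this section $f$ is as in Theorem~\ref{T2}, with support in $[-E_0,E_0]$ for some $E_0<2$. We set
\[
\Theta=N+b^2,\qquad\kappa=\frac{D(4-E^2)}6 ,
\]
so that $\kappa\asymp b^2$ on the support of $f$.

\subsection{Local equilibrium}
Let $U_0(t)=1$, $U_1(t)=t$ and $U_2(t)=t^2-1$. The next lemma says that on a solution of $h\psi=E\psi$, certain local quadratic forms are determined by the local mass.

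\begin{lemma}\label{Lle}
Fix $L\ge1$ and $\varepsilon>0$. There are $T\ge L$ and $C_*$, depending only on $L,\varepsilon,E_0$, such that for all large $b$ there are deterministic weights $\theta_l\ge0$, $|l|\le T$, of total mass at most $\varepsilon$, with the following property.

Let $i\in\Z$ and $k\in\{0,1,2\}$. Let $\alpha,\gamma:\Z\to[-1,1]$ be deterministic and supported in the cells $\Delta_{i+l}$, $|l|\le L$. With high probability, simultaneously for all $|E|\le E_0$ and all real $\psi\in\ell^2(\Z)$,
\begin{equation}\label{le}
\Big|(\alpha\psi,U_k(h)\gamma\psi)-U_k(E)(\alpha,S^k\gamma)\frac{M_i}b\Big|
\le\mathcal E_i+C_*\sum_{|l|\le T}\|1_{\Delta_{i+l}}(h-E)\psi\|^2,
\end{equation}
where $\mathcal E_i=\sum_l\theta_lM_{i+l}$. The probability bound is uniform in $i,\alpha,\gamma$.
\end{lemma}

The proof is in the appendix. For a unit vector, Young's inequality gives
\begin{equation}\label{young}
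\sum_i\mathcal E_i\le\varepsilon,\qquad\sum_i\mathcal E_i^2\le\varepsilon^2b\,\Ib,\qquad
\sum_iM_i\mathcal E_i\le\varepsilon b\,\Ib .
\end{equation}
Call a cell \emph{interior} if it lies in $[1,N]$ at distance at least $(T+4)b$ from both ends. For an eigenvector of $H$ and an interior cell, the last term of \eqref{le} vanishes.

\begin{remark}\label{Rbad}
Each local estimate below may fail on an event of probability $e^{-cb}$ attached to a cell. Since $\sum_j(\psi^{(j)}_x)^2=1$, each local quantity that we estimate, summed over $j$ with the weight $f$, is at most $b^C(1+\|h_\Lambda\|^2)$ for an interval $\Lambda$ of length $O(b)$. By Cauchy--Schwarz, these events contribute $O(e^{-cb})$ per cell to $\av\cdot$. This is absorbed by all our error terms, however large $N$ is, and we omit it.
\end{remark}

We apply the lemma to $q_a$. Counting pairs of neighbours, and then paths of length two, gives
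\[
d(\alpha_a,S\gamma_a)=\frac D2,\qquad
d(\alpha_a,S^2\gamma_a)=\frac{m^3}d\sum_{l=1}^{2r}l(2r+1-l)+O(b)=\frac{2D}3+O(b).
\]
Away from the ends, \eqref{qloc} reads $q_a=d(\alpha_a\psi,(EU_1(h)-U_2(h))\gamma_a\psi)$. Moreover $\frac12DE^2-\frac23D(E^2-1)=\kappa$. We take a union bound over the at most $b+1$ indices $a$ with $ib\le am\le(i+1)b$. For all of them,
\begin{align}
|q_a-\kappa M_i/b|&\le Cb\,\mathcal E_i+CM_i&&\text{if $\Delta_i$ is interior},\label{qeq}\\
|q_a|&\le Cb\sum_{|l|\le2}M_{i+l}&&\text{for every cell}.\label{qcrude}
\end{align}
The second bound uses only \eqref{qloc} and $\|h_\Lambda\|\le3$. In both, $C$ is independent of $\varepsilon$.

\subsection{The boundary}
Let $B=\sum_{a\le r}\beta_ap_a$, and note that $\beta_a=m(r+1-a)$ for $a\le r$. We show that the left end carries a negligible part of $\Ib$. By reflection, so does the right end.

\begin{lemma}\label{Lbd}
Fix an integer $L\ge1$ and let $F=\sum_{x\le Lb}\psi_x^2$. Then
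\[
\av{FB}=o(\Theta),\qquad b\av{F^2}=o\big(\Theta+b^2\av{\Ib}\big).
\]
\end{lemma}

\begin{proof}
Take $g=(1-a/n)F$ in \eqref{ward} and sum over $a$. By \eqref{dF}, $|\partial_aF|\le2p_aF$, so
\[
\av{F\sum_a(1-a/n)\beta_ap_a}\le4\av F+\frac1n\av{F\sum_a|q_a|}.
\]
The sum on the left is at least $B/2-b^2/N$. By \eqref{qcrude}, $n^{-1}\sum|q_a|\le Cb^2/N$. Since $\av F\le CLb$, we get $\av{FB}\le CLb(1+b^2/N)=o(\Theta)$.

Next apply \eqref{le} with $k=0$, $\alpha=\gamma=1_{[1,Lb]}$ and $i=-1$. As $M_{-1}=0$,
\[
F\le\mathcal E_{-1}+C_*\|1_{x\le0}\,h\psi\|^2 .
\]
Only the blocks $a\le r$ contribute to the last norm. Fix $\delta>0$. The blocks with $\beta_a\ge\delta b$ carry mass at most $B/(\delta b)$. The others contain fewer than $\delta b$ sites in all, and have fewer than $\delta b$ neighbours $x\le0$. By Proposition~\ref{PB}, that corner of $h$ has norm at most $3\sqrt\delta$ with high probability. Hence
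\[
\|1_{x\le0}\,h\psi\|^2\le\frac{18B}{\delta b}+18\delta F .
\]
Choosing $18\delta C_*\le\frac12$ gives $F\le2\mathcal E_{-1}+C_\varepsilon B/b$. Therefore $F^2\le4\mathcal E_{-1}^2+2C_\varepsilon FB/b$. By \eqref{young} and the first claim,
$b\av{F^2}\le4\varepsilon^2b^2\av{\Ib}+o(\Theta)$. Since $\varepsilon$ is arbitrary, the second claim follows.
\end{proof}

\subsection{The envelope}

\begin{proof}[Proof of Theorem~\ref{T2}(a)]
We evaluate both sides of \eqref{sum}. On the left, use \eqref{qeq} and \eqref{young} for interior cells, and \eqref{qcrude} and Lemma~\ref{Lbd} for the others. Letting $\varepsilon\to0$ after the limit, the left side is
\[
\av{\kappa\Ib}+o\big(\Theta+b^2\av{\Ib}\big).
\]
On the right, $\sum p_a^3\le\sum p_a^2\le b\Ib$, which falls into the same error. By reflection symmetry and Lemma~\ref{Lbd},
\[
-\av{\sum_a\beta_ap_a\bar F_a}=\av{\sum_{a\le r}\beta_ap_a(1-2\bar F_a)}=\av B+o(\Theta).
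\]
To find $\av B$, sum \eqref{ward} with $g=1$ over $a\le u$. This gives $\av B=\av{q_u}$ for all $r\le u\le n-r$. Average this over one index $u$ from each of the $(1+o(1))N/b$ interior cells. The remaining cells have $\av{\sum M_i}=O(b)=o(N)$. So \eqref{qeq} and \eqref{young} yield $\av B=\av\kappa/N+o(b^2)$. Altogether,
\[
\av{\kappa\Ib}=\frac23\av1+\frac{\av\kappa}N+o\big(\Theta+b^2\av{\Ib}\big).
\]
Since $\kappa\asymp b^2$, this first shows that $b^2\av{\Ib}=O(\Theta)$, and then that the error is $o(\Theta)$. Replace $f$ by $6f/(4-E^2)$, divide by $D$, and use the semi-circle law.
\end{proof}

For every fixed $L$, Lemma~\ref{Lbd} now becomes
\begin{equation}\label{bd}
\av{F^2}/b=o(1+N/D).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T2}(c)]
The law of $H$ is invariant under orthogonal conjugation within each block. Averaging over these rotations gives
\begin{equation}\label{rot}
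\av{I_4}=\frac3{m+2}\av{\sum_ap_a^2}.
\end{equation}
For a block in an interior cell $\Delta_i$, \eqref{le} gives $|p_a-M_i/(r+1)|\le\mathcal E_i$. Since $r$ is fixed, \eqref{young} and \eqref{bd} show that $m^{-1}\av{\sum p_a^2}=\av{\Ib}+o(1+N/D)$. Now apply (a).
\end{proof}

\subsection{Individual entries}
For $m=1$ there are no such rotations, but they can be restored approximately. Let $\Lambda$ consist of $L$ consecutive cells, and divide it into intervals $J$ with $b/L\le|J|\le2b/L$. On $\R^\Lambda$ use the norm $|v|^2=|\Lambda|^{-1}\sum v_x^2$. Call $v$ \emph{flat} if $\sum_{x\in J}v_x^2=|J|$ for every $J$. The function
\[
\Phi(v)=|\Lambda|^{-1}\sum_{x\in\Lambda}\min(v_x^2,A)^2
\]
is $4A^{3/2}$-Lipschitz for this norm.

\begin{lemma}\label{Lflat}
Let $m=1$ and $0<\varepsilon<1$, and fix $L$ sufficiently large in terms of $A$ and $\varepsilon$. With high probability, $|\Phi(v)-\nu_A|\le C_A\varepsilon$ for every $v$ that lies within $\varepsilon$ of a flat vector and satisfies $|(h_\Lambda-E)v|\le6L^{-1/2}$ for some $|E|\le2$.
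\end{lemma}

\begin{proof}
Obtain $h'$ from $h_\Lambda$ by setting to zero each rectangle $J\times J'$ not wholly inside the band. Each row loses $O(b/L)$ entries, so $\|h_\Lambda-h'\|\le CL^{-1/2}$ with high probability, by Proposition~\ref{PB}.

Choose finitely many intervals of length $3L^{-1/4}$ so that each $[E-L^{-1/4},E+L^{-1/4}]$, $|E|\le2$, lies in one of them. For $v$ as in the statement, $|(h'-E)v|\le CL^{-1/2}$. So $v$ is within $CL^{-1/4}\le\varepsilon$ of the spectral subspace $\mathcal V$ of $h'$ for one of these intervals. By Weyl's inequality and Proposition~\ref{PW}, $\dim\mathcal V\le CL^{-1/4}|\Lambda|$ with high probability. The constants $C$ here are absolute.

Take an $\varepsilon$-net of the unit ball of $\mathcal V$ with at most $(3/\varepsilon)^{\dim\mathcal V}$ points. For each point, select a flat vector within $3\varepsilon$ of it, if one exists. Every flat vector within $2\varepsilon$ of $\mathcal V$ is then within $6\varepsilon$ of a selected vector.

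Let $O$ be an independent direct sum of Haar orthogonal matrices on the intervals $J$. It preserves flatness, and $O\mathcal V$ has the law of $\mathcal V$. For a fixed flat $w$, the vector $Ow$ is uniform on a product of spheres of Euclidean radii $\sqrt{|J|}$. Thus $\E\Phi(Ow)\to\nu_A$. This product satisfies a logarithmic Sobolev inequality with an absolute constant \cite{Le}, so for large $b$,
\[
\mathbb P\big(|\Phi(Ow)-\nu_A|>\varepsilon\big)\le2e^{-c_A\varepsilon^2|\Lambda|}.
\]
Condition on $h'$ and take a union bound over the selected vectors. This succeeds once $CL^{-1/4}\log(3/\varepsilon)\le c_A\varepsilon^2/2$. With high probability, therefore, $\Phi=\nu_A+O_A(\varepsilon)$ on all flat vectors within $2\varepsilon$ of $O\mathcal V$. The same then holds for $\mathcal V$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}(b)]
Fix $\varepsilon$ and $L$ as in Lemma~\ref{Lflat}. Apply Lemma~\ref{Lle} with this $L$ and with $\varepsilon'=\varepsilon^2L^{-2}$ in place of $\varepsilon$. Group the interior cells into windows $\Lambda=\Delta_i\cup\dots\cup\Delta_{i+L-1}$. A cell contributes at most $A^2M_i^2/b$ to $I_4^A$, so the cells left over are negligible by \eqref{bd}. In each window, \eqref{le} with $k=0$ gives
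\[
\big|\,\|1_J\psi\|^2-|J|M_i/b\,\big|\le\mathcal E_i\ \text{ for all }J,\qquad
|M_{i+l}-M_i|\le\mathcal E_i\ \text{ for }-1\le l\le L .
\]

Suppose that $\mathcal E_i<\varepsilon M_i/L$. Then $v=\sqrt{b/M_i}\,\psi|_\Lambda$ is within $\varepsilon$ of a flat vector. The eigenvalue equation gives
\[
|(h_\Lambda-E)v|^2\le\frac{9(M_{i-1}+M_{i+L})}{LM_i}\le\frac{36}L .
\]
Also $\mu_x=(1+O(\varepsilon))M_i/b$ on $\Lambda$. By Lemma~\ref{Lflat},
\[
\sum_{x\in\Lambda}\min(\psi_x^2,A\mu_x)^2=(\nu_A+O_A(\varepsilon))\sum_{x\in\Lambda}\mu_x^2 .
\]

In any other window, every cell has mass at most $2L\mathcal E_i/\varepsilon$. By \eqref{young}, these windows contribute at most $C_AL^3\varepsilon^{-2}\varepsilon'^2\Ib\le C_A\varepsilon\Ib$ to either $I_4^A$ or $\Ib$. Hence
\[
\av{I_4^A}=(\nu_A+O_A(\varepsilon))\av{\Ib}+o(1+N/D).
\]
Apply (a) and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
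Take $0\le f\le1$. Use (c) if $r$ is fixed, and (b) together with $I_4\ge I_4^A$ if $m=1$. Then let $A\to\infty$ and $f\uparrow1_{(-2,2)}$. The constants come from
\[
\int\rho_{\rm sc}(E)\,dE=1,\qquad
\int_{-2}^2\frac{4\rho_{\rm sc}(E)}{4-E^2}\,dE=\frac2\pi\int_{-2}^2\frac{dE}{\sqrt{4-E^2}}=2 .\qedhere
\]
\end{proof}

\section{Beyond the transition}\label{S6}

Two effects keep the envelope from being flat when $b\gg\sqrt N$. One is the boundary effect described heuristically in \cite{OS}. The other is a remnant of localisation, which \eqref{ward} detects through a Cram\'er--Rao argument.

\begin{proof}[Proof of Theorem~\ref{T3}]
Take $f=1$ and put $\mathcal D=\av{\Ib-1/N}$. Recall that $\Ib-1/N=\sum_{x=1}^N(\mu_x-1/N)^2\ge0$.

The rows near each end lack $D/2$ entries in total, compared with full rows. Therefore
\[
\av{(M_0-b/N)\lambda^2}=\E\Big(\sum_{x\le b}(H^2)_{xx}-\frac bN\tr H^2\Big)=-D\Big(\frac12-\frac bN\Big).
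\]
We have $(M_0-b/N)^2\le b(\Ib-1/N)$ and $\E\tr H^4\le CNb^2$. Cauchy--Schwarz gives $\mathcal D\ge cb/N$.

We next show that $\mathcal D\ge cN/b^2$. For $N\ge b^2$ this follows from Theorem~\ref{T2}(a) with any fixed non-zero $f\le1$. So assume $N\le b^2$ and $\mathcal D\le c_0$, where $c_0$ is a small absolute constant.

Fix a Lipschitz $\varphi:[0,1]\to[0,1]$, equal to $1$ on $[\frac14,\frac34]$ and supported in $[\frac18,\frac78]$. Let $um$ be a cell endpoint nearest to $N/2$, and put
\[
\partial=\sum_a\varphi(a/n)\partial_a,\qquad Z=\sum_a\varphi(a/n)(q_a-q_{a-1}),\qquad g=F_u-\frac un .
\]
Eventually $\varphi(a/n)\beta_a=0$ for all $a$. Then \eqref{ward} gives $\av{Zg}=2\av{\partial g}$ and $\av{Z^2}=2\av{\partial Z}$, whence
\begin{equation}\label{cr}
2\av{\partial g}^2\le\av{\partial Z}\av{g^2}.
\end{equation}

At cell endpoints, $(F_a-a/n)^2\le N(\Ib-1/N)$. In particular $\av{g^2}\le N\mathcal D$. By Markov's inequality, on average at least $N/2$ eigenvectors have $\max_a|F_a-a/n|\le\sqrt{2c_0}+b/N$. By \eqref{dF}, every eigenvector satisfies
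\[
-\partial g\ge(1-F_u)\big(F_u^2-F_{\lceil n/4\rceil}^2\big)\ge0 .
\]
It follows that $|\av{\partial g}|\ge cN$.

By \eqref{flow}, $|(\partial\psi)_x|\le|\psi_x|$. The vectors $\psi_{[a]}$ are orthogonal and $\|\xi_a\|\le2\|H\|$, so the Hilbert--Schmidt norm of $\partial H$ is at most $4\|H\|$. Differentiating \eqref{qloc} gives $\sum_a|\partial q_a|\le Cr\|H\|^2$. After summation by parts, $|\partial Z|\le C\|H\|^2b/N$. Since $N\le b^2$, we have $\E\|H\|^2\le Cb$, and so $\av{\partial Z}\le Cb^2$. Now \eqref{cr} yields $\mathcal D\ge cN/b^2$.

This proves the first claim, as $\max(N/b^2,b/N)\ge N^{-1/3}$. For the second, \eqref{rot} and $\sum p_a^2\ge m\Ib$ give
\[
\E I_4(Q)\ge\frac{3m}{m+2}(1+\mathcal D)\ge3+\mathcal D-\frac6m .
\]
When $r$ is fixed, $1/m=o(N/b^2)$.
\end{proof}

\section{Conclusion}

For Gaussian banded matrices, the transition at $b\asymp\sqrt N$ appears at leading order in a sum over the bulk eigenvectors, and its shape is fixed by the identity \eqref{sum}. Three questions remain open.
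\begin{enumerate}
\item Is Theorem~\ref{T1} an asymptotic equality? By Theorem~\ref{T2}, an excess could come only from the spectral edges or, for $m=1$, from exceptionally large entries.
\item The bound in Theorem~\ref{T3} is smallest at $b\asymp N^{2/3}$. Does $\E I_4(Q)$ have a local minimum on this scale, before the local maximum observed in \cite{OS}?
\item Does Theorem~\ref{T2} hold for non-Gaussian entries, where the exact identity is not available?
\end{enumerate}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{Lle}]
By translation we take $i=0$. We prove \eqref{le} for the free model and then transfer it to $h$.

\medskip\noindent\emph{Step 1: the free model.}
Let $\ell_e$ be creation operators on a full Fock space $\mathcal F$, indexed by the unordered pairs $e=\{x,y\}$ with $x\sim y$, including $x=y$. They satisfy $\ell_e^*\ell_{e'}=\delta_{ee'}$, and the operators $\ell_e+\ell_e^*$ form a free semicircular family. Thus $h_{\rm free}=V+V^*$ on $\ell^2(\Z)\otimes\mathcal F$, where
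\[
V=\sum_{x\sim y}\sqrt{S_{xy}}\;e_xe_y^\top\otimes\ell_{\{x,y\}} .
\]
For a bounded function $\alpha$ on $\Z$, direct multiplication gives
\begin{equation}\label{VV}
V^*\alpha V=S\alpha ,
\end{equation}
where the right side is multiplication by the function $S\alpha$. In particular $V$ is an isometry. It moves supports by less than $b$. The same calculation shows that multiplying the coefficients of $V$ by numbers $c_{xy}$ gives an operator of norm at most $\sup|c_{xy}|$.

Let $\psi\in\ell^2(\Z)\otimes\mathcal F$, $M_l=\|1_{\Delta_l}\psi\|^2$ and $z=(h_{\rm free}-E)\psi$. Write $\|\cdot\|_R$ for the norm over the cells $|l|\le R$. A quantity is \emph{negligible} if, for every $\varepsilon>0$, there are $T$ and $C_*$ such that for large $b$ its modulus is at most
\[
\sum_{|l|\le T}\theta_lM_l+C_*\|z\|_T^2,\qquad\text{with }\theta_l\ge0,\quad\sum\theta_l\le\varepsilon .
\]
The weights must not depend on $\psi$, on $E$, or on the test functions. The latter range over real functions with a fixed bound, supported in a fixed finite set of cells. We write $\approx$ for equality up to a negligible quantity.

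\medskip\noindent\emph{Step 2: an energy estimate.}
Write $E=\zeta+\bar\zeta$ with $|\zeta|=1$, so that $|\zeta-\bar\zeta|\ge c$. Put
\[
\eta=(V-\zeta)(V-\bar\zeta)\psi=Vz+(1-VV^*)\psi .
\]
We claim that for each fixed $R$,
\begin{equation}\label{eta}
\|\eta\|_R^2\approx0,\qquad\|\eta\|_R\|\psi\|_R\approx0 .
\end{equation}
Let $\phi=(V-\bar\zeta)\psi$. Then $\phi=V\phi'+\phi''$, where
\[
\phi'=V^*\phi=\bar\zeta(\phi-z),\qquad\phi''=-\bar\zeta(1-VV^*)\psi,\qquad V^*\phi''=0 .
\]
Let $\chi_x=\chi_0(m[x]/(Tb))$, with $\chi_0$ smooth, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. By \eqref{VV} and $V^*\phi''=0$,
\[
\|\chi\phi\|^2=(\phi',(S\chi^2)\phi')+2\operatorname{Re}([\chi^2,V]\phi',\phi'')+\|\chi\phi''\|^2 .
\]
The steps of the block index under $S$ are symmetric, so $|S\chi^2-\chi^2|\le CT^{-2}$. Also
\[
[\chi^2,V]=2\chi[\chi,V]-[\chi,[\chi,V]],\qquad\|[\chi,V]\|\le\frac CT,\qquad\|[\chi,[\chi,V]]\|\le\frac C{T^2}.
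\]
Within distance $b$ of the support of $\chi$, the vectors $\phi,\phi',\phi''$ have norm at most $C\|\psi\|_T$, for large $T$. Finally, $\|\chi\phi\|^2$ and $\|\chi\phi'\|^2$ differ by at most $C\|\psi\|_T\|z\|_T$. Hence
\[
\|\chi\phi''\|^2\le C\|\psi\|_T\big(\|z\|_T+T^{-2}\|\psi\|_T+T^{-1}\|\chi\phi''\|\big).
\]
For $T$ large compared with $R$, this gives $\|\eta\|_R^2\le CT^{-2}\|\psi\|_T^2+CT^2\|z\|_T^2$. The weights here have total mass $O(1/T)$, which proves the first part of \eqref{eta}. The second follows from $\|\eta\|_R\|\psi\|_R\le\delta\|\psi\|_R^2+\delta^{-1}\|\eta\|_R^2$.

\medskip\noindent\emph{Step 3: mixing.}
Split $\psi=\phi_++\phi_-$, where $\phi_\pm=\pm(V-\zeta^{\mp1})\psi/(\zeta-\bar\zeta)$. Then $(V-\zeta^{\pm1})\phi_\pm=\pm\eta/(\zeta-\bar\zeta)$, so
\begin{equation}\label{shift}
\|V^s\phi_\pm-\zeta^{\pm s}\phi_\pm\|_R\le Cs\|\eta\|_{R+s}.
\end{equation}
Take the inner product to be antilinear in its first argument. For signs $\sigma,\tau$ and fixed $s$, equations \eqref{VV}--\eqref{shift} give
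\begin{equation}\label{mix}
(\phi_\sigma,\alpha\phi_\tau)\approx\zeta^{s(\sigma-\tau)}(\phi_\sigma,(S^s\alpha)\phi_\tau).
\end{equation}

Suppose that $\sum\alpha_x=0$, $|\alpha|\le1$, and $\alpha$ is supported in $|y|\le Rb$. Then
\[
|(S^s\alpha)_x|\le\omega_x:=\sum_{|y|\le Rb}|(S^s)_{xy}-(S^s)_{x0}| .
\]
Apart from a holding probability $1/d$, a step of $S$ adds a uniform element of $\{-r,\dots,r\}$ to the block index and chooses a uniform site in the new block. A sum of $s$ such increments has a unimodal law with maximum at most $C/(r\sqrt s)$. Shifting it by $O(Rr)$ changes it by $O(R/\sqrt s)$ in $\ell^1$. Therefore $\|\omega\|_1\le C_Rb(s^{-1/2}+s/b)$, and
\[
|S^{s+1}\alpha|\le S\omega,\qquad\sum_l\max_{\Delta_l}S\omega\le\frac Cb\|\omega\|_1\le C_R(s^{-1/2}+s/b).
\]
Moreover $\|1_{\Delta_l}\phi_\pm\|^2\le C(M_{l-1}+M_l+M_{l+1})$. Taking $s$ large in \eqref{mix}, we conclude that $(\phi_\sigma,\alpha\phi_\tau)\approx0$ for test functions of sum zero. The weights do not depend on $\alpha$, because $\omega$ does not.

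Now let $\alpha$ be any test function. As $S\alpha-\alpha$ has sum zero, \eqref{mix} with $s=1$ gives $(1-\zeta^{\sigma-\tau})(\phi_\sigma,\alpha\phi_\tau)\approx0$. This disposes of $\sigma\ne\tau$. For $\sigma=\tau$, compare $\alpha$ with the multiple of $1_{\Delta_0}$ having the same sum. With $n_\sigma=\|1_{\Delta_0}\phi_\sigma\|^2$, we obtain
\begin{equation}\label{gram}
(\phi_\sigma,\alpha\phi_\tau)\approx\delta_{\sigma\tau}\frac{n_\sigma}b\sum_x\alpha_x,\qquad n_++n_-\approx M_0 .
\end{equation}

Since $V^*V=1$, we have $U_k(h_{\rm free})=\sum_{s+t=k}V^sV^{*t}$. Likewise $U_k(E)=\sum_{s+t=k}\zeta^{s-t}$. By \eqref{VV} and \eqref{shift}, the vector $V^{*s}\alpha\phi_\sigma$ differs from $\zeta^{-s\sigma}(S^s\alpha)\phi_\sigma$ by at most $C\|\eta\|_{L+2}$ in norm, for $s\le2$. Thus \eqref{eta} and \eqref{gram} give
\[
(\alpha\psi,U_k(h_{\rm free})\gamma\psi)\approx\sum_{s+t=k}\sum_\sigma\zeta^{(s-t)\sigma}(S^s\alpha,S^t\gamma)\frac{n_\sigma}b
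\approx U_k(E)(\alpha,S^k\gamma)\frac{M_0}b .
\]
This is \eqref{le} for the free model.

\medskip\noindent\emph{Step 4: the Gaussian matrix.}
Use the free inequality with $\varepsilon/2$ and with $T\ge L$. Let $\vartheta=\sum\theta_l1_{\Delta_l}$, and let $\Pi$ project onto the cells $|l|\le T$. For either sign, the operator
\[
Z(h)=\vartheta+C_*(h-E)\Pi(h-E)\pm\Big(\frac{\alpha U_k(h)\gamma+\gamma U_k(h)\alpha}2-\frac{U_k(E)(\alpha,S^k\gamma)}b1_{\Delta_0}\Big)
\]
satisfies $Z(h_{\rm free})\ge0$. It involves only the restriction of $h$ to the union $\Lambda$ of the cells $|l|\le T+2$, and we regard it as an operator there.

By polarisation, $Z=Z_0+Y_+^*Y_+-Y_-^*Y_-$, where $Z_0$ and the rectangular matrices $Y_\pm$ are affine in $h_\Lambda$ with bounded coefficients. The matrix
\[
\mathcal L_t=\begin{bmatrix}Z_0+t&Y_+^*&Y_-^*\\ Y_+&-1&0\\ Y_-&0&1\end{bmatrix}
\]
is affine in the Gaussian entries and has Schur complement $Z+t$. Put $t_0=\varepsilon/(4T+10)$. For $t\ge t_0$, the free version of $\mathcal L_t$ has an inverse bounded independently of $b$, $t$, $E$, $\alpha$ and $\gamma$.

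Proposition~\ref{PB} applies to $\mathcal L_t$, with dimension $O(b)$, $\sigma=O(1)$ and $v=O(b^{-1/2})$. So for each $(t,E)$, with high probability $\mathcal L_t$ has no spectrum in a fixed neighbourhood of $0$. With high probability also $\|Z(h)\|\le C$ for all $|E|\le E_0$. As $\mathcal L_t$ is Lipschitz in $(t,E)$, a net of bounded size in $[t_0,C]\times[-E_0,E_0]$ shows that $Z(h)+t$ is invertible for all $t\ge t_0$ and $|E|\le E_0$.

Hence $Z(h)\ge-t_01_\Lambda$ for both signs. Adding $t_0$ to each of the $2T+5$ weights, and replacing $T$ by $T+2$, proves \eqref{le}.
\end{proof}

\end{document}
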